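# Instability Determines the Cost of Safe Learning from Noisy Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter that sees only noisy outputs must tighten its constraints by an amount that depends on the process noise and the sensor noise. We ask how fast the smallest valid tightening can be learned during operation, when neither noise distribution is known and the true state is never revealed. We consider linear systems with an arbitrary bounded process noise, and with a sensor noise that is Gaussian plus an arbitrary bounded zero-mean term. For invertible dynamics with no eigenvalue on the unit circle, we determine the minimax rate for every half-space constraint. If the constraint acts on a measured quantity that sees an unstable mode, the rate after $t$ steps is $t^{-1/2+o(1)}$, essentially the same as with perfect state measurements. If the quantity sees only stable modes, the rate is $(\log t)^{-1+o(1)}$, so exponentially many steps are needed. If it is not measured, the optimal tightening cannot be learned. The learned tightenings respect the prescribed violation probability at each step. Polynomial rates in unstable directions persist under sub-Gaussian noise and marginal modes. Finally, for a known Gaussian sensor, we give a closed-form statistic that estimates how many violations any controller has committed, although none of them is observed.

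## I. Introduction

A common way to keep an uncertain system safe is to alter a nominal input until the predicted state satisfies a tightened constraint. The right tightening is a quantile of the prediction error. When the state is measured exactly, these errors are observed and the quantile can be learned from them. With a noisy sensor they are never observed, and neither are the violations. The controller must then separate the randomness of the environment from that of its own sensor. In this paper, we determine when this is possible and how long it takes.

*Related Work.* Our starting point is the work of Farokhi, Leong, Shames, and Zamani [1], who learn the noise moments while maintaining safety. For linear systems with Gaussian noise and noisy measurements of the full state, they lump the two noises together. The resulting tightening is valid but does not approach the smallest one. They treat non-Gaussian noise only with exact state measurements, and leave output measurements for future work.

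Recent distribution-free methods allow nonlinear dynamics but need side information. The conformal methods in [2], [3] are calibrated on true states. Those in [4], [5] avoid state labels by assuming a known bound, quantile, or distribution for the sensor noise. Online learning of Kalman filters [6], [7] concerns mean-square prediction rather than tail probabilities. Nonparametric identification of process noise is studied in [8]. Consistent estimation of a hidden Markov signal under unknown noise is established in [9], and logarithmic rates for independent multivariate samples in [10].

Gaussian deconvolution has logarithmic rates in general [11]. Polynomial or nearly parametric rates for mixing distributions are known when the target is smoothed by a Gaussian, either through the loss or by assumption [12]–[14]. Here the dynamics decide whether such smoothing is present. For deterministic signals, it is known that the Kalman covariance concentrates on the non-stable subspace [15] and that filters are regular along unstable directions [16].

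Our proofs borrow Kotlarski's identity [17], the redundancy-plus-memory bound for prediction [18], moment matching and Hermite estimators [19], [20], and stable analytic extrapolation [21].

*Contributions.* We compare a learner with an oracle that knows both noise distributions and uses the exact conditional law of the state. For bounded uncertainties and no eigenvalue on the unit circle, Theorems IV.2–IV.4 give a complete classification.

| Constrained quantity | Minimax accuracy after $t$ steps | Steps needed for accuracy $\epsilon$ |
|---|---|---|
| Measured, sees an unstable mode | $t^{-1/2+o(1)}$ | $\epsilon^{-2+o(1)}$ |
| Measured, sees only stable modes | $(\log t)^{-1+o(1)}$ | $\exp(\epsilon^{-1+o(1)})$ |
| Not measured | bounded away from zero | unattainable for small $\epsilon$ |

To our knowledge, this dependence of the learning rate on stability is new. Its cause is as follows. In an unstable direction, every estimator must rely on recent measurements. Even the oracle's conditional law is therefore blurred by sensor noise, and the blur erases the details that are hard to learn. In a stable direction, the oracle can know the state more finely than the sensor can verify.

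Theorem V.1 extends the positive results, with weaker rates, to sub-Gaussian noise and eigenvalues on the unit circle. Corollary V.2 learns the best constant tightening at a nearly parametric rate, regardless of stability. Theorem VI.1 estimates the number of violations of an arbitrary controller.

*Notations.* We write $M_G(s)=\int e^{sx}\,dG(x)$ for a law $G$ on $\mathbb R$, and also use $G$ for its distribution function. A law has a *Gaussian factor* $\tau^2$ if it equals $\mu*\mathcal N(0,\tau^2)$ for some law $\mu$. The standard normal distribution function is $\Phi$, total variation distance is $\mathrm{TV}$, and $\|\phi\|_\omega=\sup_{s\in[-\omega,\omega]}|\phi(s)|$. We put $\Lambda=\sqrt{\log t}$. The constants $c,c_1,\dots$ and the symbols $O(\cdot)$, $o(\cdot)$ depend only on known quantities. Asymptotic bounds are for sufficiently large $t$.

## II. Safe Learning in the Presence of Sensor Noise

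Consider
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}
$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^{n_y}$. The matrices are known, and $x_0$ is deterministic and unknown.

**Assumption II.1.** The pair $(A,C)$ is observable and $A$ is invertible.

**Assumption II.2.** We have $v_t=v_t^g+v_t^b$, where $(w_t)$, $(v^g_t)$, $(v^b_t)$ are mutually independent i.i.d. sequences. Moreover, $\mathbb E v_t^b=0$ and $v_t^g\sim\mathcal N(0,R)$ with $\underline\sigma I\preceq R\preceq\overline\sigma I$ and $\underline\sigma>0$.

A *model* specifies $R$ and the laws of $w_t$ and $v^b_t$. The class $\Theta_b$ consists of all models with $\|w_t\|,\|v_t^b\|\le W$. The larger class $\Theta_{sg}$ requires only $\mathbb E e^{\|w_t\|^2/W^2}\le3$ and $\mathbb E e^{\|v^b_t\|^2/W^2}\le3$. The learner knows $\underline\sigma,\overline\sigma,W$, but not the model. The process noise may have a nonzero mean. The sensor noise must be centered, since a constant sensor bias can imitate a constant disturbance.

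The safety constraint is $h^\top x_t\le b_t$, with $h\neq0$, and the allowed violation probability is $\delta\in(0,1)$. Several constraints can be handled by dividing $\delta$ among them. Let $\mathcal U$ be the invariant subspace of $A$ belonging to eigenvalues of modulus greater than one. We say that:

- $h$ is *measured* if $h=C^\top\ell$ for some $\ell$;
- $h$ *sees an unstable mode* if it is not orthogonal to $\mathcal U$;
- $A$ is *hyperbolic* if it has no eigenvalue of modulus one.

Fix $L$ such that $A_L=A-LC$ satisfies $A_L^n=0$, and run the observer
$$
\hat x_{t+1}=A\hat x_t+Bu_t+Lr_t,\qquad r_t=y_t-C\hat x_t,\qquad \hat x_0=0 .
$$
The error $e_t=x_t-\hat x_t$ obeys
$$
e_{t+1}=Ae_t+w_t-Lr_t,\qquad r_t=Ce_t+v_t. \tag{2}
$$
Hence, for $t\ge n$,
$$
e_t=\sum_{j=0}^{n-1}A_L^j(w_{t-1-j}-Lv_{t-1-j}), \tag{3}
$$
whatever the inputs and initial state. For the analysis, we extend the noise to negative times and use (3) to define a stationary process $(e_t,r_t)_{t\in\mathbb Z}$. It satisfies (2) and agrees with the actual process for $t\ge n$. Put
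$$
X_t=h^\top e_t,\qquad \mathcal F_t=\sigma(r_n,\dots,r_{t-1}),\qquad \mathcal F_t^\infty=\sigma(r_s:s<t).
$$

Given a nominal input $\bar u_{t-1}$, a distance $\mathbf d$, and a margin $m_t$, the safety filter solves
$$
\begin{aligned}
u_{t-1}=\arg\min_u\ &\mathbf d(u,\bar u_{t-1}),\\
\text{s.t. }\ &h^\top(A\hat x_{t-1}+Lr_{t-1}+Bu)\le b_t-m_t .
\end{aligned}\tag{4}
$$
As in [1], safety statements presuppose feasibility, which is automatic if $B^\top h\ne0$. A violation at time $t$ implies $X_t>m_t$, and the two events coincide when the constraint in (4) is active. The choice of observer is no restriction, because any better estimate can be absorbed into $m_t$.

Let $G_t$ and $G_t^\infty$ be the conditional laws of $X_t$ given $\mathcal F_t$ and $\mathcal F_t^\infty$. The *oracle margin* is
$$
q_t(\delta)=\inf\{z:G_t(z)\ge1-\delta\},
$$
with $q_t(\delta')=\infty$ for $\delta'\le0$.

A *rule* computes $m_t$ from the data available before $y_t$, possibly with randomization. It is *safe* if $\mathbb P\{X_t>m_t\}\le\delta$. It is *$\epsilon$-tight* if, with probability at least $3/4$,
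$$
q_t(\delta)\le m_t\le q_t(\delta-\epsilon)+\epsilon. \tag{5}
$$
Both properties must hold for every model in the class $\Theta$ and every $x_0$. We denote by $\varepsilon_t^\star(\Theta)$ the infimum of those $\epsilon$ for which a safe, $\epsilon$-tight rule exists at time $t$.

## III. Learning the Law of the Hidden State

We first identify a Gaussian factor in $G_t^\infty$. We then estimate its moment generating function on a real interval and convert the estimate into a margin.

### A. The Gaussian factor

Choose coordinates with $A=\mathrm{diag}(A_u,A_0)$ and $C=[C_u\ \ C_0]$, where $A_u$ is the restriction of $A$ to $\mathcal U$. Define
$$
J=\sum_{j\ge1}(A_u^{-j})^\top C_u^\top R^{-1}C_uA_u^{-j},\qquad \Pi=\mathrm{diag}(J^{-1},0),
$$
$$
S=C\Pi C^\top+R,\qquad K=A\Pi C^\top S^{-1},\qquad F=A-KC,\qquad \tau^2=h^\top\Pi h .
$$
These are the steady-state Kalman quantities for zero process noise and sensor covariance $R$. Observability gives $J\succ0$. Thus $\tau>0$ exactly when $h$ sees an unstable mode, and $\tau$ then lies in a known interval $[\underline\tau,\overline\tau]\subset(0,\infty)$. Otherwise we put $\underline\tau=\overline\tau=0$.

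The matrix $F$ is block upper triangular, with diagonal blocks $F_u$ and $A_0$. The Woodbury identity and $A_u^\top JA_u=J+C_u^\top R^{-1}C_u$ give
$$
F_u=A_u(J+C_u^\top R^{-1}C_u)^{-1}J=J^{-1}(A_u^{-1})^\top J. \tag{6}
$$
The matrices $J^{\pm1}$, $S^{\pm1}$, and $K$ are bounded uniformly in $R$. Consequently $\|F^j\|=O((1+j)^n)$. If $A$ is hyperbolic, there is $\rho<1$ such that $\|F^j\|$, $\|A_u^{-j}\|$, and $\|A_0^j\|$ are all $O(\rho^j)$. Write $\xi_t=(w_t,v_t^b)$.

**Lemma III.1.** *There are Gaussian processes $g_t\sim\mathcal N(0,\Pi)$ and $\eta_t\sim\mathcal N(0,S)$, jointly independent of $\xi$, such that $(\eta_t)$ is i.i.d. and $g_t$ is independent of $(\eta_s)_{s<t}$. The process $f_t=e_t-g_t$ satisfies $r_t=Cf_t+v_t^b+\eta_t$ and*
$$
f_{t+1}=A_Lf_t+w_t-Lv_t^b+(K-L)\eta_t, \tag{7}
$$
$$
f_{t+1}=Ff_t+w_t-Kv_t^b+(K-L)r_t. \tag{8}
$$
*The law $G_t^\infty$ has a Gaussian factor $\tau^2$. If $A$ is hyperbolic and the model is in $\Theta_b$, then*
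$$
X_t=Z_t+d_t+h^\top g_t,\qquad Z_t=\sum_{j\ge0}h^\top F^j(K-L)r_{t-1-j}, \tag{9}
$$
*where $d_t=\sum_{j\ge0}h^\top F^j(w_{t-1-j}-Kv^b_{t-1-j})$ is bounded by a known constant $D$.*

*Proof.* Set $g_t=-\sum_{j\ge0}F^jKv^g_{t-1-j}$ and $\eta_t=Cg_t+v_t^g$. The series converges because $K$ maps into $\mathcal U$, where $F$ is stable by (6).

Equation (6) gives $F\Pi A^\top=\Pi$, and the definition of $K$ gives $F\Pi C^\top=KR$. Together they imply $\Pi=F\Pi F^\top+KRK^\top$, so $g_t$ has covariance $\Pi$. Moreover,
$$
\mathrm{Cov}(g_{t+1},\eta_t)=F\Pi C^\top-KR=0 .
$$
For $s<t$, the vector $g_t$ is $F^{t-s-1}g_{s+1}$ plus terms in $v^g_{s+1},\dots,v^g_{t-1}$. Hence $g_t$ and $\eta_t$ are uncorrelated with $\eta_s$. Joint Gaussianity gives the independence claims.

Subtracting $g_{t+1}=Ag_t-K\eta_t$ from (2) yields $f_{t+1}=Af_t+w_t-Lr_t+K\eta_t$. Eliminating $r_t$ gives (7), and eliminating $\eta_t$ gives (8). By (7) and $A_L^n=0$, the vector $f_t$ is a linear function of $(\xi_s,\eta_s)_{t-n\le s<t}$. Thus $(f_t,(r_s)_{s<t})$ is independent of $g_t$, which gives the Gaussian factor. Iterating (8) gives (9). ∎

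### B. Estimating the moment generating function

Let $p_t$ be the conditional density of the next residual $r_t$ given $\mathcal F_t^\infty$.

**Lemma III.2.** *There is an $\mathcal F_t$-measurable density $\hat p_t$ with $\mathbb E\,\mathrm{TV}(\hat p_t,p_t)\le\gamma_t$ uniformly over $\Theta_{sg}$. One can take $\gamma_t=t^{-1/2}(\log t)^{O(1)}$ if $A$ is hyperbolic, and $\gamma_t=t^{-c_0}$, with $0<c_0\le1/2$, in general.*

*Proof.* See Appendix B. ∎

To remove the sensor noise from this forecast, we use the fact that a measured quantity is observed three times with independent errors: through past, present, and future outputs. Write $M_t=M_{G_t^\infty}$.

**Lemma III.3.** *Let $h=C^\top\ell$ and $1\le\omega\le\Lambda$. There is an $\mathcal F_t$-measurable continuous function $\hat M_t$ such that, uniformly over $\Theta_{sg}$,*
$$
\mathbb E\|\hat M_t-M_t\|_\omega\le\gamma_t\,e^{O(\omega\Lambda)} .
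$$

*Proof.* Put $Y_t=\ell^\top r_t=X_t+V_t$, where $V_t=\ell^\top v_t$ is independent of $(X_t,\mathcal F_t^\infty)$. Let $\psi(s)=\log\mathbb Ee^{sV_t}$, which is nonnegative by Jensen's inequality. Then
$$
M_t=M_t^Ye^{-\psi},\qquad M_t^Y(s)=\mathbb E\{e^{sY_t}\mid\mathcal F_t^\infty\}.
$$
Every fixed linear combination $U$ of finitely many noise terms is uniformly sub-Gaussian, so $\mathbb Ee^{s|U|}\le e^{O(1+s^2)}$.

Choose $\bar y=O(\Lambda)$ with $\mathbb P\{|Y_t|>\bar y\}\le t^{-2}$, and set
$$
\hat M^Y_t(s)=\int_{|\ell^\top r|\le\bar y}e^{s\ell^\top r}\hat p_t(r)\,dr .
$$
Lemma III.2, with Cauchy–Schwarz for the omitted tail, gives
$$
\mathbb E\|\hat M_t^Y-M_t^Y\|_\omega\le2e^{\omega\bar y}\gamma_t+e^{O(\omega^2)}/t. \tag{10}
$$

We next estimate $\psi$. By (2), for $i=1,\dots,n$,
$$
r_{j+i}+\sum_{l=0}^{i-1}CA^{i-1-l}Lr_{j+l}=CA^ie_j+\sum_{l=0}^{i-1}CA^{i-1-l}w_{j+l}+v_{j+i}.
$$
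The stack of $CA,\dots,CA^n$ has a left inverse by Assumption II.1. Applying it to the left-hand sides produces a statistic $\tilde e_j$. The difference $\tilde e_j-e_j$ involves only $w_j,\dots,w_{j+n-1}$ and $v_{j+1},\dots,v_{j+n}$. Therefore
$$
Y_j':=Y_j-h^\top\tilde e_j=V_j+U_j,
$$
with $X_j,V_j,U_j$ independent. Since $\mathbb EV_j=0$,
$$
\psi'(s)=\frac{\mathrm{Cov}(Y'_j,e^{sY_j})}{\mathbb Ee^{sY_j}}. \tag{11}
$$

Define $\hat\psi'$ by replacing the numerator and denominator with their empirical versions over $n\le j<t-n$, and put $\hat\psi(0)=0$. The pairs $(Y_j,Y'_j)$ form a stationary $2n$-dependent sequence. For $|s|\le\omega$, both empirical quantities therefore have mean absolute error at most $e^{O(\omega^2)}/\sqrt t$. Also $|\psi'(s)|\le e^{O(\omega^2)}$.

With probability at least $1-1/t$, all these $Y_j$ satisfy $|Y_j|\le\bar y$. The empirical denominator is then at least $e^{-\omega\bar y}$. Integrating the error in (11) over $s$ on this event, and using the bound $1$ outside it, gives
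$$
\mathbb E\|e^{-\max(\hat\psi,0)}-e^{-\psi}\|_\omega\le e^{O(\omega\Lambda)}/\sqrt t .
$$
Take $\hat M_t=\hat M_t^Ye^{-\max(\hat\psi,0)}$. The claim follows from (10), since $\hat M_t^Y\le e^{\omega\bar y}$ and $e^{-\psi}\le1$. ∎

### C. From generating functions to margins

For $a\ge0$, define
$$
\Delta_a(G,G')=\sup_z\max\{G(z)-G'(z+a),\ G'(z)-G(z+a)\}.
$$
Thus $\Delta_0$ is the Kolmogorov distance.

**Lemma III.4.** *Let $\phi$ be entire, with $\phi(0)=0$, $\|\phi\|_\omega\le\chi\le1$, and $|\phi|\le\mathcal M$ on the disc of radius $\varrho$, where $\mathcal M\ge1$. Suppose that the characteristic functions of $G$ and $G'$ differ by at most $|\phi(\mathrm is)|$ at every real $s$. For $\omega\le\lambda<\varrho/3$, put $\vartheta=\log(\varrho/(3\lambda))/\log(\varrho/\omega)$.*

*(a) If both laws have a Gaussian factor $\varsigma^2$, then $\Delta_0(G,G')\le\mathcal M\chi^\vartheta+2e^{-\varsigma^2\lambda^2/2}$.*

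*(b) In general, $\Delta_a(G,G')\le\mathcal M\chi^\vartheta+3e^{-a\lambda/4}$ for every $a>0$.*

*Proof.* The map $z\mapsto\omega(z+1/z)/2$ sends the unit circle onto $[-\omega,\omega]$, and the annulus $1\le|z|\le\varrho/\omega$ into the disc of radius $\varrho$. Every $s$ with $|s|\le\lambda$ has a preimage with $1\le|z|\le3\lambda/\omega$. Hadamard's three-circles theorem gives $|\phi(s)|\le\mathcal M\chi^\vartheta$ for $|s|\le\lambda$. Schwarz's lemma improves this to $\mathcal M\chi^\vartheta|s|/\lambda$.

In case (a), Fourier inversion now yields
$$
\Delta_0(G,G')\le\frac1\pi\int_0^\lambda\frac{|\phi(\mathrm is)|}{s}\,ds+\frac2\pi\int_\lambda^\infty\frac{e^{-\varsigma^2s^2/2}}{s}\,ds .
$$
This proves (a) when $\varsigma\lambda\ge1$, and otherwise (a) is trivial.

For (b), convolve both laws with $\mathcal N(0,\varsigma^2)$, where $\varsigma^2=a/(2\lambda)$, and apply (a). The quantity $\Delta_a(G,G')$ exceeds the Kolmogorov distance between the smoothed laws by at most $2\Phi(-a/(2\varsigma))\le e^{-a\lambda/4}$. ∎

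**Lemma III.5.** *Let $\hat G$ be $\mathcal F_t$-measurable, with $\mathbb E\Delta_a(\hat G,G_t^\infty)\le\beta$ throughout $\Theta$, where $0<\beta<\delta/8$. Then*
$$
m_t=a+\inf\{z:\hat G(z)\ge1-\delta+4\beta\} \tag{12}
$$
*is safe and $\max(8\beta,2a)$-tight. If $a=0$ and $\hat G$ is continuous, then also $\mathbb E\,|\mathbb P\{X_t>m_t\mid\mathcal F_t\}-\delta|\le5\beta$.*

*Proof.* We have $G_t=\mathbb E\{G_t^\infty\mid\mathcal F_t\}$. By convexity, $\Delta:=\Delta_a(\hat G,G_t)$ has mean at most $\beta$. The inequality
$$
1-G_t(m_t)\le\delta-4\beta+\Delta
$$
proves safety after taking expectations.

With probability at least $3/4$, we have $\Delta\le4\beta$. On this event, $m_t\ge q_t(\delta)$. Also $\hat G(q_t(\delta-8\beta)+a)\ge1-\delta+4\beta$, so $m_t\le q_t(\delta-8\beta)+2a$. The last claim follows from $\hat G(m_t)=1-\delta+4\beta$. ∎

These steps are collected below. The radius $\omega$, the class of laws $\mathcal G$, and the numbers $a,\beta$ are chosen in the proofs that follow.

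**Algorithm 1** (Safe learning from outputs). At each time $t$:

1. Compute $\hat M_t$ as in Lemma III.3.
2. Choose $\hat G\in\mathcal G$ minimizing $\|M_G-\hat M_t\|_\omega$ to within $1/t$.
3. Compute $m_t$ from (12) and solve (4).

Step 2 can be made measurable by searching a countable dense subclass. Whenever $G_t^\infty\in\mathcal G$, it gives
$$
\|M_{\hat G}-M_t\|_\omega\le2\|\hat M_t-M_t\|_\omega+1/t. \tag{13}
$$
For the finitely many early times $t\ge n$ not covered by the bounds below, a constant margin from Chebyshev's inequality is safe.

## IV. Bounded Uncertainties

In this section, we prove the classification for $\Theta_b$. All lower bounds use $v^b=0$ and a known $R$. They also hold for rules that are not required to be safe.

Subtracting the known effect of the inputs from $y_0,\dots,y_{t-1}$ leaves the *free outputs*. Every rule, including one that chooses inputs for probing, is a randomized function of them.

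**Lemma IV.1.** *Consider two choices $i=0,1$ of model and initial state whose free outputs have laws at total variation distance less than $1/4$. Suppose that there are an $\mathcal F_t$-measurable statistic $Z$ and disjoint intervals $I_0,I_1$ such that, under choice $i$,*
$$
\mathbb P\big\{[q_t(\delta),\,q_t(\delta-\epsilon)+\epsilon]\subseteq Z+I_i\big\}\ge7/8 .
$$
*Then no rule is $\epsilon$-tight.*

*Proof.* For an $\epsilon$-tight rule, the event $\{m_t-Z\in I_0\}$ would have probability at least $5/8$ under choice $0$ and at most $3/8$ under choice $1$. ∎

### A. Constraints that see an unstable mode

**Theorem IV.2.** *Let $A$ be hyperbolic, and let $h$ be measured and see an unstable mode. Then*
$$
c\,t^{-1/2}\le\varepsilon_t^\star(\Theta_b)\le t^{-1/2+o(1)} .
$$
*Algorithm 1 attains the upper bound and satisfies*
$$
\mathbb E\,|\mathbb P\{X_t>m_t\mid\mathcal F_t\}-\delta|\le t^{-1/2+o(1)} .
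$$

*Proof. Upper bound.* Take $\omega=\Lambda/\log\Lambda$. Let $\mathcal G$ consist of the laws $\mu*\mathcal N(0,\hat\tau^2)$ with $\hat\tau\in[\underline\tau,\overline\tau]$ and $\mu$ supported in an interval of length $2D$. By Lemma III.1, $G_t^\infty\in\mathcal G$. Define
$$
\phi(s)=e^{-sZ_t-\tau^2s^2/2}\big(M_{\hat G}(s)-M_t(s)\big),\qquad\chi=\|\phi\|_\omega .
$$
This function is entire and vanishes at zero, and $|\phi(\mathrm is)|$ dominates the difference of the characteristic functions.

By (9), $Z_t$ is uniformly sub-Gaussian. Hence $\mathcal E_1=\{|Z_t|\le c_1\Lambda\}$ has probability at least $1-1/t$ for a suitable $c_1$. Lemma III.3 and (13) give
$$
\mathbb E\{\chi\mathbf 1_{\mathcal E_1}\}\le\gamma_te^{O(\omega\Lambda)}=t^{-1/2+o(1)}. \tag{14}
$$
By Markov's inequality, $\mathcal E_2=\mathcal E_1\cap\{\chi\le e^{-D\omega}/2\}$ fails with probability at most $t^{-1/2+o(1)}$.

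We now bound the growth of $\phi$ on $\mathcal E_2$. For real $s$,
$$
e^{-sZ_t-\tau^2s^2/2}M_t(s)=\mathbb E\{e^{sd_t}\mid\mathcal F_t^\infty\}\in[e^{-D|s|},e^{D|s|}] .
$$
Thus $M_{\hat G}/M_t\in[1/2,3/2]$ on $[-\omega,\omega]$. Let $\hat\tau^2$ be the variance parameter of $\hat G$, and let $Z_t+\hat z$ be the midpoint of its associated interval. Taking logarithms at $s=\pm\omega$ gives
$$
|\hat z|\,\omega+\tfrac12|\hat\tau^2-\tau^2|\,\omega^2\le2D\omega+\log2 .
$$
Therefore $\hat z=O(1)$ and $\hat\tau^2-\tau^2=O(1/\omega)$. For complex $s$, it follows that
$$
|\phi(s)|\le2\exp\big(O(|s|+|s|^2/\omega)\big). \tag{15}
$$

Apply Lemma III.4(a) with $\varrho=\Lambda^{4/3}$, $\lambda=\Lambda/\underline\tau$, and $\varsigma=\underline\tau$. By (15), we can take $\mathcal M=\exp(O(\Lambda^{5/3}\log\Lambda))=t^{o(1)}$. The exponent is
$$
\vartheta=\frac{\frac13\log\Lambda+O(1)}{\frac13\log\Lambda+\log\log\Lambda}=1-o(1).
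$$
Jensen's inequality and (14) yield
$$
\mathbb E\Delta_0(\hat G,G_t^\infty)\le\mathcal M\big(\mathbb E\{\chi\mathbf 1_{\mathcal E_1}\}\big)^\vartheta+2t^{-1/2}+\mathbb P\{\mathcal E_2^c\}\le t^{-1/2+o(1)} .
$$
Lemma III.5, with $a=0$, proves both upper bounds.

*Lower bound.* For $\zeta\in\mathbb R^n$, consider the two choices
$$
w_t\equiv i(I-A)\zeta,\qquad x_0=i\zeta,\qquad i=0,1. \tag{16}
$$
Their free outputs are $iC\zeta+v_s$. Take $\zeta=\alpha(I-A)^{-1}(I-F)h/\|h\|^2$ with $\alpha=c_2/\sqrt t$. For small $c_2$, the total variation distance is less than $1/4$.

Here $d_t=i\alpha$, so $G_t^\infty=\mathcal N(Z_t+i\alpha,\tau^2)$. Let $Z$ be the part of the series for $Z_t$ that uses $r_n,\dots,r_{t-1}$. Since $\mathbb E|Z_t-Z|=O(\rho^t)$, convexity gives
$$
\mathbb E\Delta_0\big(G_t,\mathcal N(Z+i\alpha,\tau^2)\big)=O(\rho^t).
$$
For $\epsilon\le\delta/2$, with probability at least $7/8$, the interval in (5) therefore lies within $O(\epsilon+1/t)$ of $Z+i\alpha+\tau\Phi^{-1}(1-\delta)$. Lemma IV.1 applies when $\epsilon$ is a small multiple of $\alpha$. ∎

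### B. Constraints that see only stable modes

**Theorem IV.3.** *Let $A$ be hyperbolic, and let $h$ be measured and orthogonal to $\mathcal U$. Then*
$$
\frac{c}{\log t}\le\varepsilon_t^\star(\Theta_b)\le O\!\left(\frac{(\log\log t)^3}{\log t}\right).
$$

*Proof. Upper bound.* Repeat the preceding construction with $\underline\tau=\overline\tau=0$ and $\omega=1$. The bound (14) still holds. Except with probability $t^{-1/4+o(1)}$, we have $\chi\le t^{-1/4}$, $\hat z=O(1)$, and $|\phi(s)|\le2e^{O(|s|)}$.

Use Lemma III.4(b) with
$$
\lambda=\frac{\log t}{(\log\log t)^2},\qquad\varrho=9\lambda,\qquad a=\frac{4\log\log t}{\lambda}.
$$
Then $\vartheta=\log3/\log(9\lambda)$, and
$$
\mathcal M\chi^\vartheta\le\exp\big(O(\lambda)-c\log t/\log\log t\big).
$$
Hence $\mathbb E\Delta_a(\hat G,G_t^\infty)=O(1/\log t)$, and Lemma III.5 applies.

*Lower bound.* We construct two disturbances that usually take different constant values but have many equal moments. Let
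$$
k=\lceil4\log t/\log\log t\rceil,\qquad\alpha=c_3/\log t .
$$
Bernstein's inequality states that $|P'(x)|\le k\|P\|_1/\sqrt{1-x^2}$ on $(-1,1)$ for polynomials $P$ of degree at most $k$, where $\|P\|_1=\sup_{[-1,1]}|P|$ as in our notation. Thus $|P(\alpha)-P(0)|\le2k\alpha\|P\|_1$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu^+-\nu^-$ on $[-1,1]$, of norm at most $2k\alpha$, such that $\int P\,d\nu=P(\alpha)-P(0)$ for all these polynomials. Its two parts have the same mass $\nu_0\le k\alpha$. Writing $\mathsf p_x$ for a point mass, put
$$
\mu_0=\frac{\mathsf p_0+\nu^+}{1+\nu_0},\qquad\mu_1=\frac{\mathsf p_\alpha+\nu^-}{1+\nu_0}.
$$
These laws have the same moments through degree $k$, and $\mu_i$ puts mass at least $1-k\alpha$ at $i\alpha$.

Since $h\perp\mathcal U$, we have $\|h^\top A^j\|=O(\rho^j)$, and $h$ does not vanish on the stable subspace. As $I-A$ is invertible on that subspace, it contains a vector $z$ with
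$$
\|z\|\le W,\qquad\Gamma:=\sum_{j\ge0}h^\top A^jz>0 .
$$
Under choice $i$, let $x_0=0$ and $w_j=\varpi_jz$, with $\varpi_j$ i.i.d. of law $\mu_i$.

The variable $\varpi_j$ shifts the whitened free outputs along $(R^{-1/2}CA^lz)_{l\ge0}$, a sequence of bounded Euclidean norm. Replace the laws of the $\varpi_j$ one at a time and use Lemma A.1. The total variation distance is at most
$$
2t\,\big(O(1)/k\big)^{k/2}=t^{-1+o(1)} .
$$

It remains to separate the oracle margins. Let $j_0=\lceil2\log\log t/\log(1/\rho)\rceil$, so that $\rho^{j_0}=o(\alpha)$. Iterating (2) gives
$$
X_t=Z+\sum_{j<j_0}h^\top A^jw_{t-1-j}+h^\top A^{j_0}e_{t-j_0},
$$
where $Z=-\sum_{j<j_0}h^\top A^jLr_{t-1-j}$ is $\mathcal F_t$-measurable. The last term has mean absolute value $o(\alpha)$.

Except with probability $j_0k\alpha=O(c_3)$, the last $j_0$ disturbances all equal $i\alpha z$. The middle term is then $i\alpha\Gamma+o(\alpha)$. Put $\delta'=\min(\delta/2,1-\delta)$. For small $c_3$, we obtain
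$$
\mathbb P\{|X_t-Z-i\alpha\Gamma|>\alpha\Gamma/4\}\le\delta'/16 .
$$
With probability at least $7/8$, the conditional probability of this event given $\mathcal F_t$ is at most $\delta'/2$. For $\epsilon\le\delta/2$, both $q_t(\delta)$ and $q_t(\delta-\epsilon)$ then lie within $\alpha\Gamma/4$ of $Z+i\alpha\Gamma$. Lemma IV.1 excludes every $\epsilon<\alpha\Gamma/2$. ∎

### C. Constraints that are not measured

The last case comes from the familiar ambiguity between a constant disturbance and a state offset. It does not need hyperbolicity.

**Theorem IV.4.** *If $h$ is not measured, then $\varepsilon_t^\star(\Theta_b)\ge c$ for all $t>n$.*

*Proof.* Choose $\zeta\in\ker C$ with $h^\top\zeta>0$ and $\|(I-A)\zeta\|\le W$, and use (16). The free outputs and residuals are identical under the two choices, while $e_t$ is shifted by $i\zeta$. Hence $G_t=\mathcal N(Z+ih^\top\zeta,\varsigma_t^2)$ for a common statistic $Z$ and a deterministic $\varsigma_t^2\le\mathrm{Var}\,X_t=O(1)$. For $\epsilon\le\delta/2$, the two intervals in (5) have length $O(\epsilon)$ and differ by the shift $h^\top\zeta$. Apply Lemma IV.1. ∎

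**Remark IV.1 (Computation).** The filter (4) still has one linear constraint per half-space. Computing the margin is the expensive part, since Appendix B uses a mixture of quasi-polynomially many models in the hyperbolic case. These theorems determine data requirements, and we do not claim that Algorithm 1 is efficient.

## V. Unbounded Uncertainties and Marginal Modes

We now drop both boundedness and hyperbolicity. This covers the Gaussian process noise of [1].

**Theorem V.1.** *Under Assumptions II.1 and II.2, $\varepsilon_t^\star(\Theta_{sg})\to0$ if and only if $h$ is measured. In that case,*
$$
\varepsilon_t^\star(\Theta_{sg})=O\big(\log\log t/\sqrt{\log t}\big).
$$
*If $h$ also sees an unstable mode, then $\varepsilon_t^\star(\Theta_{sg})\le t^{-c}$.*

*Proof.* Necessity follows from Theorem IV.4. Suppose that $h$ is measured, and take
$$
\omega=\lambda=c_4\Lambda,\qquad\varrho=9\lambda,\qquad\mathcal M=t^{c_0/8}.
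$$
Then $\vartheta=1/2$. Let $\mathcal G$ consist of the laws with a Gaussian factor $\underline\tau^2$ and $\int e^{\varrho|x|}dG\le\mathcal M/2$.

For small $c_4$, we have $\mathbb Ee^{\varrho|X_t|}\le t^{c_0/16}$, and Lemma III.3 gives $\mathbb E\|\hat M_t-M_t\|_\omega\le t^{-3c_0/4}$. By Markov's inequality and (13), except with probability $O(t^{-c_0/16})$, the law $G_t^\infty$ belongs to $\mathcal G$ and $\phi=M_{\hat G}-M_t$ satisfies $\|\phi\|_\omega\le t^{-c_0/2}$.

On this event, $|\phi|\le\mathcal M$ on the disc of radius $\varrho$, and the term $\mathcal M\chi^\vartheta$ in Lemma III.4 is at most $t^{-c_0/8}$. Part (b), with $a=4\log\log t/\lambda$, gives $\mathbb E\Delta_a=O(1/\log t)$. If $\underline\tau>0$, part (a) gives $\mathbb E\Delta_0\le t^{-c}$. Lemma III.5 completes the proof. ∎

The lumped tightening of [1] approximates a constant margin. The best such margin can always be learned quickly, including for integrators. Let $\bar q(\delta)$ be the $(1-\delta)$-quantile of the unconditional law $\bar G$ of $X_t$.

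**Corollary V.2.** *If $h$ is measured, there is a rule that is safe over $\Theta_b$ and satisfies $\bar q(\delta)\le m_t\le\bar q(\delta-t^{-1/2+o(1)})$ with probability at least $3/4$.*

*Proof.* By (3), $X_t$ is a bounded variable plus an independent Gaussian of variance $\sum_{j<n}\|h^\top A_L^jLR^{1/2}\|^2$. This variance is bounded away from zero. Otherwise $h^\top A_L^jL=0$ for all $j$, and induction gives $h^\top A^n=h^\top A_L^n=0$, contradicting invertibility.

Use only residuals up to time $t-n-1$, which are independent of $X_t$. In Lemma III.3, replace $\hat p_t$ by their empirical distribution. The truncated empirical generating function and its derivative have mean absolute error $e^{O(\omega^2)}/\sqrt t$ at each point of $[-\omega,\omega]$. Integration gives (10) for the unconditional generating function, with bound $e^{O(\omega\Lambda)}/\sqrt t$. Lemma III.3 thus holds for $M_{\bar G}$, with $\gamma_t=t^{-1/2}$.

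The upper-bound proof of Theorem IV.2 now applies with $Z_t=0$. So does the proof of Lemma III.5, with $\bar G$ in place of $G_t$. ∎

## VI. Counting Unobserved Violations

The Gaussian factor also makes it possible to audit a controller designed by any method. In this section, $A$ is hyperbolic, $h=C^\top\ell$ sees an unstable mode, $v^b=0$, and $R$ is known.

The disturbances may be any sequence with $\|w_t\|\le W$ that is independent of $(v,x_0)$. We assume that $x_0\sim\mathcal N(0,\Sigma_0)$ is independent of $v$, with $\Sigma_0\succeq\Pi$. Constants may depend on $\Sigma_0$.

Run the predictor
$$
\tilde x_{t+1}=A\tilde x_t+Bu_t+K(y_t-C\tilde x_t),\qquad\tilde x_0=0 .
$$
For a horizon $T$, put $k=\lceil2\log T/\log\log T\rceil$ and $\varsigma^2=\ell^\top S\ell$. With $\mathrm{He}_j$ the probabilists' Hermite polynomials, define
$$
\hat I_t=\sum_{j=0}^{k-1}\frac{(\varsigma/\tau)^j}{j!}\,\Phi^{(j)}\!\left(\frac{h^\top\tilde x_t-b_t}{\tau}\right)\mathrm{He}_j\!\left(\frac{\ell^\top(y_t-C\tilde x_t)}{\varsigma}\right).
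$$

**Theorem VI.1.** *For every causal output-feedback controller,*
$$
\mathbb E\,\Big|\sum_{\log T\le t\le T}\big(\hat I_t-\mathbf 1\{h^\top x_t>b_t\}\big)\Big|\le T^{1/2+o(1)} .
$$

*Proof.* Take $g_t,\eta_t$ from Lemma III.1. Realize $x_0=g_0+\tilde f_0$, with an independent $\tilde f_0\sim\mathcal N(0,\Sigma_0-\Pi)$, and set $\tilde f_{t+1}=F\tilde f_t+w_t$. Then
$$
x_t=\tilde x_t+\tilde f_t+g_t,\qquad y_t-C\tilde x_t=C\tilde f_t+\eta_t .
$$
Let $\mathcal H_t$ be generated by $\tilde f_0$, all disturbances, the controller's randomization, and $(\eta_s)_{s<t}$. By induction, $\tilde x_t$ is $\mathcal H_t$-measurable. Both $g_t$ and $\eta_t$ are independent of $\mathcal H_t$. With $\tilde d_t=h^\top\tilde f_t$,
$$
\pi_t:=\mathbb P\{h^\top x_t>b_t\mid\mathcal H_t\}=\Phi\big((h^\top\tilde x_t-b_t+\tilde d_t)/\tau\big).
$$
For $t\ge\log T$, the $L^{2k}$ norm of $\tilde d_t$ is $O(1+\rho^t\sqrt k)=O(1)$.

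For a standard normal $U$, the expansion $\mathrm{He}_j(x+U)=\sum_i\binom jix^{j-i}\mathrm{He}_i(U)$ shows that $\mathrm{He}_j(x+U)$ has mean $x^j$ and $L^2$ norm at most $\sqrt{j!}(1+|x|)^j$. Fourier inversion gives $|\Phi^{(j)}|\le\sqrt{j!}$. Thus $\mathbb E\{\hat I_t\mid\mathcal H_t\}$ is the Taylor polynomial of $\pi_t$ in $\tilde d_t$, and
$$
\mathbb E\,|\mathbb E\{\hat I_t\mid\mathcal H_t\}-\pi_t|\le\frac{e^{O(k)}}{\sqrt{k!}}=T^{-1+o(1)},\qquad\mathbb E\hat I_t^2\le e^{O(k)}=T^{o(1)} .
$$
The variables $\hat I_t-\mathbb E\{\hat I_t\mid\mathcal H_t\}$ are martingale differences. Hence $\mathbb E|\sum_t(\hat I_t-\pi_t)|\le T^{1/2+o(1)}$.

Finally, put $D_t=\mathbf 1\{h^\top x_t>b_t\}-\pi_t$. The recursion $g_{t+1}=Ag_t-K\eta_t$ writes $g_t$ as $A^{-j}g_{t+j}$ plus an $\mathcal H_{t+j}$-measurable term. The first term has mean norm $O(\rho^j)$, since $g_{t+j}\in\mathcal U$.

Deleting this term changes the indicator only if its contribution to $h^\top x_t$ exceeds $\rho^{j/2}$ in absolute value, or if $|h^\top x_t-b_t|\le\rho^{j/2}$. Each event has probability $O(\rho^{j/2})$, the second because $\tau>0$. Since $\mathbb E\{D_{t+j}\mid\mathcal H_{t+j}\}=0$, we obtain $|\mathbb ED_tD_{t+j}|=O(\rho^{j/2})$. Therefore $\mathbb E(\sum_tD_t)^2=O(T)$. ∎

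## VII. Numerical Example

The following values are computed in closed form. Consider a scalar system with $B=C=h=1$, $L=A$, $R=1$, $v^b=0$, and $\delta=0.05$. Let the actual disturbance be zero, without the learner knowing this.

As $t\to\infty$, the tightening of [1] tends to $\sqrt{(1+A^2)/\delta}$. The best constant margin is $|A|\,\Phi^{-1}(0.95)$. The mean oracle margin tends to $\tau\,\Phi^{-1}(0.95)$, where $\tau^2=\max(A^2-1,0)$.

| $A$ | Tightening of [1] | Best constant margin | Mean oracle margin |
|---|---|---|---|
| $2$ | $10$ | $3.29$ | $2.85$ |
| $1/2$ | $5$ | $0.82$ | $0$ |

In both cases, Corollary V.2 reaches the best constant margin at a nearly parametric rate. For $A=2$, Theorem IV.2 reaches the oracle at that rate too. For $A=1/2$, the oracle needs a much smaller margin, but Theorem IV.3 shows that no rule approaches it uniformly faster than $1/\log t$.

## VIII. Conclusions

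We studied how fast a safety filter can learn its optimal tightening from noisy outputs, without knowing either noise distribution or observing the state. For hyperbolic linear systems with bounded uncertainties, the answer depends only on whether the constrained quantity is measured and whether it sees an unstable mode. When both hold, the sensor noise leaves the exponent of the learning rate unchanged. For a measured quantity that sees only stable modes, it makes the required time exponential.

Several questions remain open. Our bounds do not settle the rate for constraints that see a unit-circle mode but no unstable mode, or the best exponent in Theorem V.1. An efficient implementation of Algorithm 1 would be useful. It also remains to determine how much of the classification survives for nonlinear dynamics and spatially varying noise.

## Appendix

### A. Gaussian mixtures with matching moments

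The following bound is standard; see [19] for closely related statements.

**Lemma A.1.** *Let $\mu,\mu'$ be supported in the Euclidean ball of radius $\varrho$ about the origin and have the same moments through degree $j$, where $j+1\ge2\varrho^2$. Then*
$$
\mathrm{TV}\big(\mu*\mathcal N(0,I),\,\mu'*\mathcal N(0,I)\big)\le2\left(\frac{e\varrho^2}{j+1}\right)^{(j+1)/2}.
$$

*Proof.* Let $p,p'$ be the two densities, $\varphi$ the standard Gaussian density, and $\nu=\mu-\mu'$. By Cauchy–Schwarz,
$$
4\,\mathrm{TV}^2\le\int\frac{(p-p')^2}{\varphi}=\iint e^{x^\top x'}d\nu(x)\,d\nu(x')\le4\sum_{i>j}\frac{\varrho^{2i}}{i!}.
$$
The last sum is at most twice its first term. Now use $i!\ge(i/e)^i$. ∎

### B. Proof of Lemma III.2

Let $\pi$ be the density of a window $(r_1,\dots,r_k)$. For a positive density $\bar\pi$ on such windows, let $\bar\pi^{(i)}$ be its conditional density for the $i$th residual given the first $i-1$, evaluated at $r_{t-i+1},\dots,r_{t-1}$. Following [18], we use a forecast of the form
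$$
\hat p_t=\frac1k\sum_{i=1}^k\bar\pi^{(i)} .
$$
Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. Convexity and the triangle inequality give
$$
H^2(p_t,\hat p_t)\le\frac2k\sum_{i=1}^k\Big[H^2(p_t,\pi^{(i)})+H^2(\pi^{(i)},\bar\pi^{(i)})\Big]. \tag{17}
$$

*Step 1: Memory.* Set $z_1=0$, $z_{i+1}=Fz_i+(K-L)r_i$, and $\tilde r_i=S^{-1/2}(r_i-Cz_i)$. This is an invertible linear transformation of the window. By (8),
$$
S^{1/2}\tilde r_i=CF^{i-1}f_1+\sum_{j=1}^{i-1}CF^{i-1-j}(w_j-Kv_j^b)+v_i^b+\eta_i .
$$
In stacked form,
$$
\tilde r=T_0f_1+\sum_{j=1}^kT_j\xi_j+\tilde\eta, \tag{18}
$$
where $\tilde\eta\sim\mathcal N(0,I)$ is independent of $(f_1,\xi)$. We have $\|T_j\|\le\kappa$ for some $\kappa\ge1$, with $\kappa=O(1)$ if $A$ is hyperbolic and $\kappa=O(k^{n+1})$ in general.

Given $f_1$, the window is independent of $(r_s)_{s\le0}$. Stationarity, the chain rule for mutual information, and data processing yield
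$$
\begin{aligned}
\sum_{i=1}^k\mathbb E\,\mathrm{KL}(p_t\,\|\,\pi^{(i)})
&=I\big((r_s)_{s\le0};\,r_1,\dots,r_k\big)\\
&\le I(f_1;\,T_0f_1+\tilde\eta)\\
&\le\frac n2\log\big(1+\kappa^2\mathbb E\|f_1\|^2\big)=O(\log k).
\end{aligned}\tag{19}
$$
The second line also reveals $\xi_1,\dots,\xi_k$, which are independent of $f_1$. The third is the Gaussian channel bound.

*Step 2: A finite net.* We construct $N$ positive window densities such that every $\pi$ arising from $\Theta_{sg}$ is within total variation $O(k^{-2})$ of one of them, with
$$
\log N=O\big((\kappa^2\log k)^{n+n_y}\log k\big). \tag{20}
$$
The net may use arbitrary laws for $\xi$. The window depends on $k+n$ independent noise triples. By (7) and (18), each $\xi_j$ enters $\tilde r$ through a matrix of norm $O(\kappa)$. Make the following replacements, one time index at a time.

1. Move the mass of $\xi_j$ outside a ball of radius $O(\sqrt{\log k})$ to the origin.
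2. Replace the resulting law by one on that ball with the same moments through degree $j_1=\lceil c_5\kappa^2\log k\rceil$. Carathéodory's theorem permits at most $(j_1+1)^{n+n_y}$ atoms.
3. Round the atoms to a grid of mesh $k^{-3}/\kappa$, and the weights to multiples of $k^{-3}(j_1+1)^{-n-n_y}$.
4. Round $R$ to a $k^{-3}$-net of admissible covariances.

Each replacement costs $O(k^{-3})$ in total variation per time index. For the first, this follows from the sub-Gaussian tail bound. For the second, it follows from Lemma A.1 and (18), with $c_5$ large. For the last two, it follows by comparing weights and Gaussians with nearby parameters. Summing gives $O(k^{-2})$, and counting the possible results gives (20).

*Step 3: Learning.* Suppose that $\bar\pi\ge\pi'/N'$ for a density $\pi'$ and a number $N'\ge1$. By stationarity, we may evaluate the conditional densities along one window $(r_1,\dots,r_k)$. Put
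$$
\beta_i=\int\sqrt{\pi^{(i)}\bar\pi^{(i)}},\qquad U=\frac{\sqrt{\bar\pi/\pi}\,(r_1,\dots,r_k)}{\prod_i\beta_i}.
$$
Successive conditioning gives $\mathbb EU=1$. Moreover,
$$
\sum_iH^2(\pi^{(i)},\bar\pi^{(i)})=2\sum_i(1-\beta_i)\le2\log U+\log(\pi/\bar\pi).
$$
On $\{\pi\le2\pi'\}$, the right-hand side is at most $2U+\log(2N')$. The complement has probability at most $2\,\mathrm{TV}(\pi,\pi')$, and the left-hand side never exceeds $2k$. Hence
$$
\sum_i\mathbb EH^2(\pi^{(i)},\bar\pi^{(i)})\le2+\log(2N')+4k\,\mathrm{TV}(\pi,\pi'). \tag{21}
$$

If $A$ is hyperbolic, take $k=t-n$ and let $\bar\pi$ be the uniform mixture of the net. Equations (17) and (19)–(21) give $\mathbb EH^2(p_t,\hat p_t)\le(\log t)^{O(1)}/t$.

In general, take $k=\lfloor t^c\rfloor$, with $c$ small. From the first half of the data, form a number of windows of order $t/k$, separated by gaps of length $n$. They are i.i.d. and independent of the last $k-1$ residuals. Given $m$ i.i.d. samples and $N$ candidate densities, the minimum-distance estimate has expected total variation error at most three times the best candidate's error plus $O(\sqrt{\log(2N)/m})$ [22, Chs. 6–7]. Applied to the net, it yields $\bar\pi$ with
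$$
\mathbb E\,\mathrm{TV}(\bar\pi,\pi)=O\Big(k^{-2}+\sqrt{k\log(2N)/t}\Big)=O(1/k),
$$
since $\log N=k^{O(1)}$. Apply (21) conditionally on these windows, with $\pi'=\bar\pi$ and $N'=1$. Together with (17) and (19), this gives $\mathbb EH^2(p_t,\hat p_t)=O(k^{-1}\log k)$.

In both cases, $\mathbb E\,\mathrm{TV}\le(\mathbb EH^2)^{1/2}$ completes the proof. ∎
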